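\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax rates for multivariate functional responses low rank regression with lagged cross-correlated errors}
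\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low rank regression of $p$ smooth functional responses on $s$ scalar covariates, observed for $n$ subjects at $T$ equally spaced times. The physical dependence measure of each error coordinate decays like $j^{-\gamma}$, with $\gamma>1$. We construct stationary Gaussian errors that are independent over time in each coordinate and independent over coordinates at each time. Under these errors, a rank $r$ constraint reduces the nonparametric variance of densely observed curves only by the factor $(r/p)^{(2\gamma-2)/(2\gamma-1)}$, in place of the usual $r/p$. This gives a minimax lower bound for all sample sizes and dimensions. Under moment and polynomial growth conditions, with $s$ polynomially smaller than $n$, the nuclear norm regularized sieve estimator attains the bound up to a constant, also for nonlinear and non-stationary errors. In contrast, the standard requirement that the penalty be at least twice the operator norm of the noise can cost a power of $r$.
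\end{abstract}

\section{Introduction}

A functional magnetic resonance imaging (fMRI) study records, for each subject, a few hundred scans of many brain regions together with some clinical covariates. The effect of a covariate changes smoothly during the experiment, and different regions tend to share a few patterns of change. To use both features, Ding, Yu, Zhang and Kong \cite{DYZK} considered the model
\begin{equation}\label{eq_pop}
\bm Y(t)=\sum_{j=1}^s X_j\bb_j(t)+\eps(t)\in\R^p,\qquad t\in[0,1].
\end{equation}
They expanded the coefficient functions in a sieve basis and penalized the nuclear norm of the coefficient matrix. Each coordinate of $\eps(\cdot)$ is a possibly non-stationary time series whose physical dependence measure \cite{Wu} at lag $j$ is $O(j^{-\gamma})$. They derived an upper bound for the error and noted that their approach may be suboptimal. In this paper, we determine how much the low rank structure can gain under errors of this kind.

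The answer is well understood under stronger independence. With independent errors, a rank $r$ constraint on $p$ responses multiplies the variance due to a large number of regressors by $r/p$, and this is optimal \cite{BSW,Giraud,KLT}. Smooth low rank models with independent observations are treated in \cite{KP,Zhou}. The closest result for time series is due to Alquier and Marie \cite{AM}. For a single $p$-dimensional series with a rank $r$ trend of smoothness $d$, and with mutually independent subgaussian short memory error coordinates, they obtained the upper bound
\[
\frac rT+\Big(\frac{r}{pT}\Big)^{2d/(2d+1)}.
\]
Serial dependence enters only through the constant, as it does for a scalar response \cite{HH}. Operator norm bounds such as those of \cite{HL} allow dependent coordinates, but require the dependence of every normalized linear combination to decay uniformly. A coordinatewise assumption does not imply this.

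Our findings differ from this literature in three ways. First, coordinatewise short memory changes the rate. Suppose that the error covariance at each time is bounded by the identity. For $d$ times differentiable coefficients of rank $r$, we prove that the mean integrated squared error per coefficient function is, in the worst case, at least a constant times
\begin{equation}\label{eq_intro}
T^{-2d}+\min\Big\{\frac{r}{snT},(nT)^{-\frac{2d}{2d+1}}\Big\}
+\min\bigg\{\Big[\frac1{nT}\Big(\frac rp\Big)^{\frac{2\gamma-2}{2\gamma-1}}\Big]^{\frac{2d}{2d+1}},\ \frac{r}{pn}\bigg\}.
\end{equation}
The errors that force this bound are Gaussian, and every row and every column of the $p\times T$ error matrix has independent standard normal entries. Only correlations between different regions at different times are present.

Second, under moment and growth conditions, \eqref{eq_intro} is attained with no logarithmic loss by the estimator of \cite{DYZK} with a piecewise polynomial basis. The errors may be nonlinear and non-stationary, and the tuning parameters may be chosen on a validation sample. We also find the rate for every bound on the contemporaneous covariance and every bound on the nuclear norm.

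Third, the optimal penalty can lie far below the operator norm of the noise. The framework of \cite{NRWY}, used in \cite{DYZK}, requires a penalty of at least twice that norm. When $r\le s$, we show that this requirement can make the worst case error polynomially larger than the optimal error without any rank constraint.

The underlying qualitative phenomenon is known in econometrics. Lagged cross-correlations can make an average more persistent than its components \cite{LM}, and a large panel can have bounded covariance eigenvalues but unbounded spectral eigenvalues \cite{GBRD}. To our knowledge, the exact size of this effect under physical dependence, and its consequence for minimax low rank estimation, are new.

Section \ref{sec_model} describes the model and the estimator. Section \ref{sec_theory} states the lower and upper bounds. Section \ref{sec_examples} presents the least favorable errors and compares the rates in two examples, and Section \ref{sec_discussion} lists some remaining questions. All proofs are in the supplementary material.

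\section{Model setup and estimation procedure}\label{sec_model}

Let $\bb(t)=(\bb_1(t),\ldots,\bb_s(t))\in\R^{p\times s}$, and let $\beta_{jl}$ be the $l$th coordinate of $\bb_j$. Put $t_k=k/T$ and $N=nT$. For $n$ independent and identically distributed (i.i.d.) subjects we observe $\bm x_i\in\R^s$ and
\begin{equation}\label{eq_model}
\bm y_{ik}=\bb(t_k)\bm x_i+\eps_{ik},\qquad 1\le i\le n,\quad 1\le k\le T.
\end{equation}
We write $\|\bb\|_{L^2}^2=\int_0^1\|\bb(t)\|_F^2\,dt$ and measure the error by
\[
\MISE(\widehat\bb)=\frac1{ps}\,\E\|\widehat\bb-\bb\|_{L^2}^2 .
\]
The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The nuclear norm is $\|\cdot\|_*$.

Fix an integer $d\ge1$. For $c=d2^a$ with $a=0,1,\ldots$, divide $(0,1]$ into $2^a$ equal intervals. On each interval take the Legendre polynomials of degree less than $d$, normalized in $L^2[0,1]$. This gives an orthonormal system $\bm b(t)\in\R^c$, and the spans are nested as $c$ increases. Let $\Pi_c$ be the orthogonal projection on the span, and let $\bm b_k=\bm b(t_k)$ and $\bm B=(\bm b_1,\ldots,\bm b_T)$. There is a constant $C_d\ge1$ such that every $c$ in $\mathcal C=\{d2^a: d2^a\le T/C_d\}$ satisfies
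\begin{equation}\label{eq_basis}
\|\bm b(t)\|^2\le dc,\qquad \tfrac12 I_c\preceq T^{-1}\bm B\bm B^\top\preceq 2I_c,\qquad
\|f-\Pi_cf\|_\infty\le C_d\,c^{-d}\|f^{(d)}\|_\infty .
\end{equation}
The first bound follows from the sup norm of the Legendre polynomials. For the second, the matrix is block diagonal with blocks of size $d$, and its entries are Riemann sums with error $O(c/T)$. The third follows from Taylor's formula on each interval.

Let $\bm X_{ik}=\bm x_i\otimes\bm b_k\in\R^{sc}$. The estimator of \cite{DYZK} is
\begin{equation}\label{eq_est}
\widehat\M\in\operatorname*{arg\,min}_{\M\in\R^{p\times sc}}\Big\{\frac1{2N}\sum_{i,k}\|\bm y_{ik}-\M\bm X_{ik}\|^2+\lambda\|\M\|_*\Big\},
\qquad \widehat\bb_{c,\lambda}(t)=\widehat\M\,(I_s\otimes\bm b(t)).
\end{equation}
We set $\widehat\bb_{c,\infty}=0$. The errors enter \eqref{eq_est} through the noise matrix
\begin{equation}\label{eq_W}
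\W=\frac1N\sum_{i,k}\eps_{ik}\bm X_{ik}^\top\in\R^{p\times sc}.
\end{equation}

We also consider a data-driven choice of $(c,\lambda)$. Suppose that a second, independent sample of $n$ subjects is available, for instance after splitting the subjects in half. Among the fits $\widehat\bb_{c,\lambda}$ with
\[
c\in\mathcal C,\qquad \lambda\in\{2^aN^{-1/2}: a=0,1,\ldots,\lfloor\log_2(Np)\rfloor\},
\]
let $\widehat\bb_{\rm val}$ be one with the smallest residual sum of squares on the second sample.

\section{Theoretical Results}\label{sec_theory}

Throughout, we fix $d$, $\gamma>1$, $q\ge4$, $K\ge4\gamma^\gamma\sqrt q$ and $\tau\in(0,1)$. The constants $C$, $C_1$, $n_0$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these five numbers. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We drop the index $i$ when discussing a single subject.

\begin{definition}[\cite{Wu}]
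Let $\{\eta_k\}_{k\in\mathbb Z}$ be i.i.d.\ random vectors, and let $\eps_k=G(t_k;\eta_k,\eta_{k-1},\ldots)\in\R^p$ for a measurable function $G$. Let $\eps_k^{\{j\}}$ be the vector obtained when $\eta_{k-j}$ is replaced by an independent copy. The coordinatewise physical dependence measure is
\[
\delta(j,q)=\max_{k\le T}\max_{l\le p}\|\epsilon_{kl}-\epsilon_{kl}^{\{j\}}\|_q .
\]
\end{definition}

\begin{assumption}\label{as_x}
The $\bm x_i$ are centered and independent of the errors, and $\E\exp(\bm a^\top\bm x_i)\le\exp(K\|\bm a\|^2/2)$ for all $\bm a\in\R^s$. Their covariance matrix satisfies $K^{-1}I_s\preceq\Sigma_s\preceq KI_s$.
\end{assumption}

\begin{assumption}\label{as_e}
For some $\omega\in[1,p]$, the law of the errors belongs to the class $\mathcal E(\omega)$ of centered processes of the above form with
\[
\E\epsilon_{kl}^2\le1,\qquad \|\epsilon_{kl}\|_q\le K,\qquad \delta(j,q)\le Kj^{-\gamma}\ \ (j\ge1),\qquad \Cov(\eps_k)\preceq\omega I_p .
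\]
\end{assumption}

The moment and decay conditions are those of \cite{DYZK}. We take the innovations to be common to all coordinates, as is usual for high dimensional time series \cite{CXW}. The parameter $\omega$ measures the correlation within one scan. The value $\omega=1$ covers uncorrelated regions. The value $\omega=p$ imposes no restriction and corresponds to \cite{DYZK}.

Let $\sigma_1(\bb)\ge\cdots\ge\sigma_p(\bb)$ be the singular values of the operator $\bm f\mapsto\int_0^1\bb(t)\bm f(t)\,dt$ from $L^2([0,1];\R^s)$ to $\R^p$. They are the singular values of the untruncated coefficient matrix in any orthonormal basis. We call the number of nonzero ones the rank of $\bb$.

\begin{assumption}\label{as_b}
For some $r\in\{1,\ldots,p\}$ and $\kappa\in(0,\infty]$, the function $\bb$ belongs to the class $\mathcal B(r,\kappa)$ defined by
\[
\beta_{jl}\in C^d([0,1]),\qquad \max_{j,l}\max_{0\le a\le d}\|\beta_{jl}^{(a)}\|_\infty\le1,\qquad \operatorname{rank}(\bb)\le r,\qquad \sum_a\sigma_a(\bb)\le\kappa .
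\]
\end{assumption}

The last assumption is not needed for the minimax lower bound.

\begin{assumption}\label{as_g}
We have $sN^{2/q}\le n^{1-\tau}$ and $(np)^\tau\le T$, and $n\ge n_0$ for a sufficiently large constant $n_0$.
\end{assumption}

Suppose, as in \cite{DYZK}, that $T$, $p$ and $s$ are powers of $n$. If $T\to\infty$ and $s/n\to0$, then Assumption \ref{as_g} holds for large $q$ and small $\tau$. In particular, $p$ may be much larger than $nT$.

To state the rate, define
\[
\alpha=\frac{2d}{2d+1},\qquad \theta=\frac1{2\gamma-1}\in(0,1),\qquad \rho_m=\min\Big\{1,\frac{m\omega}p\Big\}\quad(1\le m\le p).
\]
Let $\psi(m)=T^{-2d}+\psi_1(m)+\psi_2(m)$, where
\begin{equation}\label{eq_psi}
\psi_1(m)=\min\Big\{\frac m{sN},\,N^{-\alpha}\Big\},\qquad
\psi_2(m)=\min\Big\{\Big(\frac{\rho_m^{1-\theta}}N\Big)^{\alpha},\,\frac{\rho_m}n\Big\}.
\end{equation}
The three terms of $\psi$ are the costs of discretization, of finding the subspace of $\R^p$ that contains the signal, and of estimating the curves in that subspace. Finally, put
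\[
\Psi(r,\kappa)=\max_{1\le m\le r}\min\Big\{\psi(m),\frac{\kappa^2}{psm}\Big\}.
\]
Since $\psi$ is nondecreasing, $\Psi(r,\infty)=\psi(r)$. For $\omega=1$ this is \eqref{eq_intro}.

\begin{theorem}\label{thm_lower}
Suppose Assumption \ref{as_x} holds. For all $n,T,p,s,r,\kappa$ and $\omega$, there is a stationary Gaussian error law in $\mathcal E(\omega)$ under which
\[
\inf_{\widehat\bb}\sup_{\bb\in\mathcal B(r,\kappa)}\MISE(\widehat\bb)\gtrsim\Psi(r,\kappa).
\]
The infimum is over all estimators, including those that know the error law. Under this law, $(\epsilon_{1l},\ldots,\epsilon_{Tl})\sim\mathcal N(0,I_T)$ for every $l$. If $\omega=1$, then also $\eps_k\sim\mathcal N(0,I_p)$ for every $k$.
\end{theorem}

The matching upper bound is an oracle inequality.

\begin{theorem}\label{thm_upper}
Suppose Assumptions \ref{as_x}--\ref{as_g} hold, and let $1\le m\le p$. Let $c$ be the largest element of $\mathcal C$ not exceeding $\psi(m)^{-1/(2d)}$, and put $\lambda_m=C_1\{ps\psi(m)/m\}^{1/2}$ for a sufficiently large constant $C_1$. Then for every fixed $\lambda\in[\lambda_m,2\lambda_m]$,
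\begin{equation}\label{eq_oracle}
\MISE(\widehat\bb_{c,\lambda})\lesssim\psi(m)+\frac1{ps}\sum_{a>m}\sigma_a^2(\bb).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor_main}
Suppose Assumptions \ref{as_x} and \ref{as_g} hold.

(i) We have
\[
\inf_{\widehat\bb}\ \sup_{\mathcal E(\omega)}\ \sup_{\mathcal B(r,\kappa)}\MISE(\widehat\bb)\asymp\Psi(r,\kappa),
\]
and the rate is attained by \eqref{eq_est} for some $c\in\mathcal C$ and $\lambda\in(0,\infty]$.

(ii) Under Assumptions \ref{as_e} and \ref{as_b}, the estimator $\widehat\bb_{\rm val}$ satisfies \eqref{eq_oracle} for every $m$. It does not use $r$, $\kappa$, $\omega$ or $\gamma$, and it attains the rate $\Psi(r,\kappa)$ whenever $\kappa^2\ge ps\psi(1)$.
\end{corollary}

\begin{remark}\label{rem_rate}
Take $\kappa=\infty$ and write $\rho=\rho_r$. If the errors are serially independent, so that $\eps_k$ depends only on $\eta_k$, our proofs give the same result with $\theta=0$; see the end of Section \ref{sec_pfupper}. Short memory therefore replaces the variance factor $\rho$ by $\rho^{1-\theta}$. When $\rho$ is a negative power of $n$, this is a polynomial loss for every finite $\gamma$.

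There is also a range in which additional scans do not help. With $T_0=(n/\rho)^{1/(2d)}$,
\[
T^{-2d}+\psi_2(r)\asymp
\begin{cases}
T^{-2d},& T\le T_0,\\
\rho/n,& T_0\le T\le\rho^{-\theta}T_0,\\
\{\rho^{1-\theta}/(nT)\}^{\alpha},& T\ge\rho^{-\theta}T_0 .
\end{cases}
\]
The first regime is familiar for curves observed on a common grid \cite{CY}. The middle one disappears when $\theta=0$ or $\rho=1$.
\end{remark}

\begin{remark}
When $\omega=p$, as in \cite{DYZK}, the minimax rate is
\[
\min\{T^{-2d}+N^{-\alpha},\ \kappa^2/(ps)\}
\]
for every $r$. This is the better of the unconstrained rate and the risk of the zero estimator. Some restriction on the dependence between regions is therefore necessary for a worst case gain from low rank.

We do not compare \eqref{eq_oracle} term by term with the main theorem of \cite{DYZK}, because the factor $c\tr(\Sigma_s)$ in the denominators there appears to be in error. For $p=s=1$, $T=n^3$ and a Fourier basis with $c\asymp T$, it would give squared error $o_P(1/N)$. This cannot hold uniformly even over constant coefficients in Gaussian white noise. Their proof gives $\lambda_{\min}(\Sigma_s)$ in place of that factor, and the resulting bound does not decrease with $n$.
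\end{remark}

The usual analysis of \eqref{eq_est} takes place on the event $\lambda\ge2\|\W\|$ \cite{NRWY,KLT,DYZK}. The next theorem shows that no such analysis can give Theorem \ref{thm_upper}.

\begin{theorem}\label{thm_rule}
Suppose Assumptions \ref{as_x} and \ref{as_g} hold. Let $r\le\min\{p,s\}$, $\rho=r/p$ and $c\in\mathcal C$. There are a stationary Gaussian error law in $\mathcal E(1)$ and $\bb\in\mathcal B(r,\infty)$ with the following property. If a possibly random $\lambda>0$ satisfies $\PP(\lambda\ge2\|\W\|)\ge0.95$, then
\[
\MISE(\widehat\bb_{c,\lambda})\gtrsim c^{-2d}+\frac{\rho\min\{p^\theta c,T\}}N
\gtrsim\min\Big\{\Big(\frac{r^\theta\rho^{1-\theta}}N\Big)^\alpha,\frac\rho n\Big\}.
\]
\end{theorem}

Compared with $\psi_2(r)$, the first term of the minimum has an extra factor $r^{\theta\alpha}$. The proof of Theorem \ref{thm_upper} avoids it by allowing some singular values of $\W$ to exceed $\lambda$ and paying for their excess. For the Lasso, penalties below the noise level have been used in a similar way to improve logarithmic factors \cite{SZ,BLT}.

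\section{Examples}\label{sec_examples}

We first describe the errors behind Theorems \ref{thm_lower} and \ref{thm_rule}. Consider a group of $g$ regions, and let $\bm e=g^{-1/2}(1,\ldots,1)^\top$.

\begin{proposition}\label{prop_noise}
Let $1\le w\le g$ and $1\le J\le(g/w)^\theta$. There is a centered stationary Gaussian process $\eps_k\in\R^g$ with the following properties.

(i) Each coordinate is an i.i.d.\ $\mathcal N(0,1)$ sequence.

(ii) $\Cov(\eps_k)\preceq wI_g$, with $\Cov(\eps_k)=I_g$ if $w=1$.

(iii) $\|\epsilon_{kl}\|_q\le K$, and $\delta(j,q)\le Kj^{-\gamma}$ for all $j\ge1$.

(iv) The series $z_k=\bm e^\top\eps_k$ is a first order autoregression with variance $w$ and coefficient $\phi=(J-1)/(J+1)$. It is independent of the process $\eps_k-z_k\bm e$.
\end{proposition}

The long run variance of $z_k$ is $wJ$. The exponent $\theta$ has a simple explanation. A shock of variance $w$, spread evenly over $g$ regions and $J$ lags, has size $\{w/(gJ)\}^{1/2}$ in one region at one lag. This is at most $J^{-\gamma}$ exactly when $J\le(g/w)^\theta$. To obtain the term $\psi_2(r)$, we form $r$ groups and give all regions of a group the same coefficient functions. Averaging within a group then divides the low frequency variance by only $g/(wJ)$.

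Table \ref{tab} shows the resulting rates in two settings. In setting A there is one covariate and the rank is one, and lagged cross-correlation destroys a parametric rate. In setting B, the usual tuning rule has a worse rate than is possible without using the rank at all.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & A & B\\
\hline
Minimax rate, serially independent errors & $n^{-2}$ & $n^{-1.8}$\\
Minimax rate over $\mathcal E(1)$, attained by $\widehat\bb_{\rm val}$ & $n^{-1.8}$ & $n^{-1.7}$\\
Minimax rate over $\mathcal E(1)$ with no rank constraint & $n^{-1.6}$ & $n^{-1.6}$\\
Lower bound for \eqref{eq_est} when $\lambda\ge2\|\W\|$ & $n^{-1.8}$ & $n^{-1.4}$\\
\hline
\end{tabular}
\caption{Theoretical orders of the worst case MISE for $d=2$, $\gamma=3/2$, $q>16$, $\omega=1$, $\kappa=\infty$ and $T=n$. Setting A has $r=s=1$ and $p\asymp n^{1/2}$. Setting B has $r=s\asymp n^{3/4}$ and $p=n$.}\label{tab}
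\end{table}

\section{Discussion}\label{sec_discussion}

Under Assumptions \ref{as_x}--\ref{as_g}, we have found the minimax rate in model \eqref{eq_model} and shown that the nuclear norm regularized sieve estimator attains it. The gain from low rank depends on the decay exponent of the errors, even though every region has short memory. The dependence responsible for this leaves no trace in the law of any single region or any single scan. It does appear in the autocorrelations of residuals averaged over regions with similar coefficients.

Several questions remain. The upper bound needs many subjects and at least four moments, and we do not know the rate outside Assumption \ref{as_g}. Long memory, with $\gamma\le1$, is not covered. We have also treated only the integrated loss, and our analysis is purely theoretical. The size of the effect in actual fMRI residuals is an empirical question that we have not examined.

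\begin{thebibliography}{99}

\bibitem{AM} P.~Alquier and N.~Marie. Matrix factorization for multivariate time series analysis. \emph{Electronic Journal of Statistics}, 13, 2019.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 2023.

\bibitem{Bellec} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46, 2018.

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34, 2024. arXiv:2201.05142.

\bibitem{BSW} F.~Bunea, Y.~She, and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics}, 39, 2011.

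\bibitem{CY} T.~T. Cai and M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics}, 39, 2011.

\bibitem{CXW} X.~Chen, M.~Xu, and W.~B. Wu. Covariance and precision matrix estimation for high-dimensional time series. \emph{Annals of Statistics}, 41, 2013.

\bibitem{DYZK} X.~Ding, D.~Yu, Z.~Zhang, and D.~Kong. Multivariate functional responses low rank regression with an application to brain imaging data. arXiv:2010.03700, 2020.

\bibitem{GBRD} P.~Gersing, M.~Barigozzi, C.~Rust, and M.~Deistler. The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

\bibitem{Giraud} C.~Giraud. Low rank multivariate regression. \emph{Electronic Journal of Statistics}, 5, 2011.

\bibitem{HH} P.~Hall and J.~D. Hart. Nonparametric regression with long-range dependence. \emph{Stochastic Processes and their Applications}, 36, 1990.

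\bibitem{HL} F.~Han and Y.~Li. Moment bounds for large autocovariance matrices under dependence. \emph{Journal of Theoretical Probability}, 33, 2020.

\bibitem{KP} O.~Klopp and M.~Pensky. Non-asymptotic approach to varying coefficient model. \emph{Electronic Journal of Statistics}, 7, 2013.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 39, 2011.

\bibitem{LXW} W.~Liu, H.~Xiao, and W.~B. Wu. Probability and moment inequalities under dependence. \emph{Statistica Sinica}, 23, 2013.

\bibitem{LM} A.~W. Lo and A.~C. MacKinlay. When are contrarian profits due to stock market overreaction? \emph{Review of Financial Studies}, 3, 1990.

\bibitem{NRWY} S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27, 2012.

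\bibitem{SZ} T.~Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{Wu} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102, 2005.

\bibitem{Zhou} F.~Zhou. Nonparametric estimation of low rank matrix valued function. \emph{Electronic Journal of Statistics}, 13, 2019.

\end{thebibliography}

\newpage
\begin{center}
{\Large Supplementary material}
\end{center}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Some preliminaries}

For a random matrix $S$ and $\lambda\ge0$, define
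\[
\D(S,\lambda)=\Big\{\E\sum_a(\sigma_a(S)-\lambda)_+^2\Big\}^{1/2}.
\]
The sum is the squared Frobenius distance from $S$ to the operator norm ball of radius $\lambda$. The nearest point is obtained by clipping the singular values at $\lambda$. Hence
\begin{equation}\label{eq_subadd}
\D(S+S',\lambda+\lambda')\le\D(S,\lambda)+\D(S',\lambda'),
\end{equation}
and the same holds for series that converge in mean square. Moreover, $\D(S,\lambda)$ is nonincreasing in $\lambda$, and $\D(S,0)^2=\E\|S\|_F^2$. We also put
\[
\sigma(S)^2=\max\{\|\E SS^\top\|,\|\E S^\top S\|\},\qquad v(S)^2=\sup_{\|A\|_F\le1}\E\langle A,S\rangle^2 .
\]
Both $\sigma$ and $v$ are seminorms bounded by $\D(\cdot,0)$.

If centered random variables $\xi_k$ are uncorrelated at all lags of at least $L$, then splitting the indices into residue classes modulo $L$ gives
\begin{equation}\label{eq_Ldep}
\E\Big(\sum_k\xi_k\Big)^2\le L\sum_k\E\xi_k^2 .
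\end{equation}

Put $\ell=\log\{3N(p+N)\}$. Under Assumption \ref{as_g}, each of $n,T,p,s$ is bounded by a fixed power of $n$ and by a fixed power of $T$. In particular, $\ell\lesssim\min\{\log n,\log T\}$. Define
\[
\widehat\Sigma=\frac1n\sum_i\bm x_i\bm x_i^\top,\qquad
\Gamma=\frac1N\sum_{i,k}\bm X_{ik}\bm X_{ik}^\top=\widehat\Sigma\otimes\frac{\bm B\bm B^\top}T,\qquad
\mathcal A=\Big\{\frac{I_s}{2K}\preceq\widehat\Sigma\preceq2KI_s\Big\}.
\]
For subgaussian vectors and $n\ge Cs$, we have $\|\widehat\Sigma-\Sigma_s\|\le1/(2K)$ with probability at least $1-2e^{-n/C}$ \cite[Remark 5.40]{Ver}. Thus, under Assumptions \ref{as_x} and \ref{as_g},
\begin{equation}\label{eq_A}
\PP(\mathcal A^c)\le2e^{-n/C},\qquad\text{and}\qquad (4K)^{-1}I\preceq\Gamma\preceq4KI\ \text{ on }\mathcal A .
\end{equation}

We use two further published results.

\begin{lemma}[Assouad]\label{lem_assouad}
Let $\bm f_1,\ldots,\bm f_{n'}$ be orthogonal in $L^2$ with equal norms, and let $\bb_\zeta=\sum_a\zeta_a\bm f_a$ for $\zeta\in\{0,1\}^{n'}$. Suppose that the Kullback--Leibler divergence between the laws of the data under $\zeta$ and $\zeta'$ is at most $4K$ whenever they differ in one coordinate. Then every estimator satisfies
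\[
\max_\zeta\E_\zeta\|\widehat\bb-\bb_\zeta\|_{L^2}^2\gtrsim\sum_a\|\bm f_a\|_{L^2}^2.
\]
\end{lemma}
\begin{proof}
Project $\widehat\bb$ on each $\bm f_a$, round the coefficient to $\{0,1\}$, and apply Theorem 2.12 of \cite{Tsy}.
\end{proof}

\begin{lemma}\label{lem_bvh}
Let $X$ be a sum of independent centered symmetric $p'\times p'$ random matrices, $p'\ge2$, each of norm at most $R$. Write $\sigma=\sigma(X)$ and $v=v(X)$. For a universal constant $C$ and all $t\ge0$, with probability at least $1-2p'e^{-t}$,
\[
\|X\|\le2\sigma+C\big\{v^{1/2}\sigma^{1/2}(\log p')^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}.
\]
\end{lemma}
\begin{proof}
This is the sharp matrix concentration theorem in Section 2.3.2 of \cite{BvH}, which builds on \cite{BBvH}. In the notation there, we have used $\|X_{\rm free}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$.
\end{proof}

\section{Technical proofs}

\subsection{Some auxiliary lemmas}

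We first extend Lemma \ref{lem_bvh} to unbounded summands, in a form that can be applied repeatedly.

\begin{lemma}\label{lem_clip}
Let $S=\sum_iZ_i$ be a sum of at most $N$ independent, centered, square integrable $p\times p'$ matrices, where $p'\le N$. If $\sum_i\D(Z_i,R)^2\le\chi^2$, then
\[
\D\big(S,\ C\{\sigma(S)+(v(S)+R+\chi)\ell^2\}\big)\le\chi+Re^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $Z_i'$ be $Z_i$ with its singular values clipped at $R$, and let $S'=\sum_i(Z_i'-\E Z_i')$. By independence, $\E\|S-S'\|_F^2\le\chi^2$. Hence $\sigma(S')\le\sigma(S)+\chi$ and $v(S')\le v(S)+\chi$. The summands of $S'$ have norm at most $2R$.

Apply Lemma \ref{lem_bvh} with $t=4\ell$ to the symmetric dilation of $S'$. The dilation has dimension $p+p'$ and parameters $\sigma(S')$ and $\sqrt2\,v(S')$. By Young's inequality, $\|S'\|$ exceeds $\lambda=C\{\sigma(S)+(v(S)+R+\chi)\ell^2\}$ with probability at most $2(p+N)e^{-4\ell}$. Since $\|S'\|\le2NR$ always,
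\[
\D(S',\lambda)^2\le p(2NR)^2\cdot2(p+N)e^{-4\ell}\le R^2e^{-2\ell}.
\]
Now use \eqref{eq_subadd}.
\end{proof}

Next we decompose the errors by the length of their memory, a standard device for physical dependence \cite{LXW}. For $L\in\{1,2,4,\ldots\}$ put
\[
\bar\eps_k^{L}=\E(\eps_k\mid\eta_{k-L+1},\ldots,\eta_k),\qquad \eps_k^{L}=\bar\eps_k^{L}-\bar\eps_k^{L/2},
\]
with $\bar\eps_k^{1/2}=0$ and $\bar\eps_k^\infty=\eps_k$. Both sequences are centered and uncorrelated at lags of at least $L$. For dyadic or infinite $J$, we have $\bar\eps_k^J=\sum_{L\le J}\eps_k^L$ in mean square.

\begin{lemma}\label{lem_dyadic}
Under Assumption \ref{as_e},
\begin{equation}\label{eq_pieces}
\Cov(\bar\eps_k^L)\preceq\omega I,\qquad \Cov(\eps_k^L)\preceq\min\{\omega,CpL^{1-2\gamma}\}I,\qquad \|\epsilon_{kl}^L\|_q\lesssim L^{1/2-\gamma}.
\end{equation}
For dyadic or infinite $J$, numbers $a_k$, vectors $\bm a_k\in\R^p$ and any real $L_0\ge1$,
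\begin{gather}
\E\Big(\sum_ka_k\bar\epsilon_{kl}^J\Big)^2\lesssim\sum_ka_k^2,\qquad
\E\Big(\sum_ka_k(\epsilon_{kl}-\bar\epsilon_{kl}^J)\Big)^2\lesssim J^{2-2\gamma}\sum_ka_k^2,\label{eq_scalar}\\
\E\Big(\sum_k\bm a_k^\top\bar\eps_k^J\Big)^2\lesssim(\omega L_0+pL_0^{2-2\gamma})\sum_k\|\bm a_k\|^2.\label{eq_vector}
\end{gather}
\end{lemma}
\begin{proof}
For fixed $k$, the $\eps_k^L$ are martingale differences in $L$. Their covariance matrices therefore add up to $\Cov(\eps_k)\preceq\omega I$. For $L=1$ we have $\|\epsilon_{kl}^1\|_q\le K$. For $L\ge2$, $\epsilon_{kl}^L$ is the sum over $L/2\le j<L$ of the martingale differences
\[
\E(\epsilon_{kl}-\epsilon_{kl}^{\{j\}}\mid\eta_{k-j},\ldots,\eta_k).
\]
Their $L^q$ norms are at most $Kj^{-\gamma}$, so Burkholder's inequality gives the last bound in \eqref{eq_pieces}. Bounding a covariance matrix by its trace completes \eqref{eq_pieces}.

By \eqref{eq_Ldep}, $\|\sum_ka_k\epsilon_{kl}^L\|_2\lesssim L^{1-\gamma}(\sum_ka_k^2)^{1/2}$. Summing over dyadic $L\le J$, or over $L>J$, gives \eqref{eq_scalar}.

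For \eqref{eq_vector}, let $L_1$ be the largest dyadic number not exceeding $\min\{L_0,J\}$. By \eqref{eq_Ldep}, the part $\bar\eps_k^{L_1}$ contributes at most $\omega L_0\sum_k\|\bm a_k\|^2$. Each remaining piece has $L>L_0$ and contributes at most $C\sqrt p\,L^{1-\gamma}(\sum_k\|\bm a_k\|^2)^{1/2}$ in $L^2$ norm. These terms form a geometric series.
\end{proof}

Let $A\in\R^{p\times sc}$ be deterministic. By \eqref{eq_basis}, $\E\sum_{i,k}\|A\bm X_{ik}\|^2\le2KN\|A\|_F^2$. Condition on the covariates and apply \eqref{eq_vector} to each subject, with $L_0=\ell^{2/(\gamma-1)}$. This gives
\begin{equation}\label{eq_v}
v\Big(\sum_{i,k}\bar\eps_{ik}^J\bm X_{ik}^\top\Big)^2\lesssim N\big(\omega\ell^{2/(\gamma-1)}+p\ell^{-4}\big).
\end{equation}

The next lemma is the main step of the upper bound. Memory shorter than $J$ is controlled in operator norm, and the rest is controlled in Frobenius norm.

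\begin{lemma}\label{lem_W}
Suppose Assumptions \ref{as_x}, \ref{as_e} and \ref{as_g} hold, and let $c\in\mathcal C$. Then $\E\|\W\|_F^2\lesssim psc/N$. If $c\ge T^{1/(2d+2)}$, then for every $J\in[1,\infty]$,
\[
\D\bigg(\W,\ C\Big(\frac{p+\omega s\min\{Jc,T\}}N\Big)^{1/2}\bigg)^2\lesssim\frac{p+pscJ^{2-2\gamma}}N .
\]
\end{lemma}
\begin{proof}
By \eqref{eq_scalar}, each entry of $\W$ has variance $O(1/N)$, which gives the first claim. For the second, we may round a finite $J$ down to a dyadic number. Define
\[
V_i=\sum_k\bar\eps_{ik}^J\bm b_k^\top,\qquad S=\sum_i\bm x_i^\top\otimes V_i,\qquad \Omega=\omega T\min\{Jc,T\},\qquad Q=pTN^{2/q}.
\]
By \eqref{eq_scalar} again, $\E\|\W-S/N\|_F^2\lesssim pscJ^{2-2\gamma}/N$. In view of \eqref{eq_subadd}, it suffices to prove
\begin{equation}\label{eq_goal}
\D\big(S,C(ns\Omega+Np)^{1/2}\big)^2\lesssim Np .
\end{equation}

\medskip\noindent\underline{One subject.} We show that
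\begin{equation}\label{eq_one}
\D(V,\lambda_0)^2\lesssim Q/n,\qquad\text{where }\lambda_0=C\ell^2(\Omega+Q)^{1/2}.
\end{equation}
Write $V=\sum_{L\le J}V^L$ with $V^L=\sum_k\eps_k^L\bm b_k^\top$, and put $R_L=Q^{1/2}L^{1-\gamma}$. Cut $\{1,\ldots,T\}$ into consecutive blocks $I$ of length $L$, the last possibly shorter. Let $Z_I=\sum_{k\in I}\eps_k^L\bm b_k^\top$.

By \eqref{eq_basis}, $\|Z_I\|_F^2\le2T\sum_{k\in I}\|\eps_k^L\|^2$. Minkowski's inequality and \eqref{eq_pieces} give $\E\|Z_I\|_F^q\lesssim(pTL^{2-2\gamma})^{q/2}$. Hence
\begin{equation}\label{eq_block}
\D(Z_I,R_L)^2\le\E\big[\|Z_I\|_F^2\bm1\{\|Z_I\|_F>R_L\}\big]\le R_L^{2-q}\,\E\|Z_I\|_F^q\lesssim R_L^2/N .
\end{equation}
If $L>T$, there is only one block, and \eqref{eq_block} is a bound for $\D(V^L,R_L)^2$.

Suppose $L\le T$. The odd-numbered $Z_I$ are independent, and so are the even-numbered ones. Let $S_L$ be either of the two sums. For a unit vector $\bm a\in\R^p$, \eqref{eq_Ldep} and \eqref{eq_basis} give the two bounds
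\begin{equation}\label{eq_row}
\E\|S_L^\top\bm a\|^2\le L\omega\sum_k\|\bm b_k\|^2\le d\omega TLc,\qquad
\E\|S_L^\top\bm a\|^2\le\|\bm B\|^2\,T\omega\le2\omega T^2 .
\end{equation}
Thus $\|\E S_LS_L^\top\|\lesssim\Omega$. For a unit vector $\bm a'\in\R^c$ and a matrix with $\|A\|_F\le1$, \eqref{eq_Ldep} and \eqref{eq_pieces} give
\[
\E\|S_L\bm a'\|^2+\E\langle A,S_L\rangle^2\lesssim pL^{2-2\gamma}\sum_k\big\{(\bm b_k^\top\bm a')^2+\|A\bm b_k\|^2\big\}\lesssim R_L^2 .
\]
There are at most $T$ blocks. By \eqref{eq_block}, Lemma \ref{lem_clip} applies with $\chi=CR_L/\sqrt n$. Adding the odd and even parts yields
\[
\D\big(V^L,C(\Omega^{1/2}+R_L\ell^2)\big)\lesssim R_L/\sqrt n .
\]
There are $O(\ell)$ dyadic numbers $L\le T$, and $\sum_LR_L\lesssim Q^{1/2}$. Summing over $L$ by \eqref{eq_subadd} proves \eqref{eq_one}.

\medskip\noindent\underline{All subjects.} The singular values of $Z_i=\bm x_i^\top\otimes V_i$ are $\|\bm x_i\|\sigma_a(V_i)$. A union bound over coordinates gives $\PP(\|\bm x_i\|^2>6Ks\ell)\le e^{-2\ell}$. We also have $\E\|\bm x_i\|^4\lesssim s^2$ and, by \eqref{eq_scalar}, $\E\|V_i\|_F^2\lesssim pTc$. Put $R=(6Ks\ell)^{1/2}\lambda_0$, and split according to whether $\|\bm x_i\|^2\le6Ks\ell$. By independence and \eqref{eq_one},
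\[
\D(Z_i,R)^2\lesssim s\,\D(V_i,\lambda_0)^2+se^{-\ell}pTc\lesssim sQ/n .
\]
Thus Lemma \ref{lem_clip} applies to $S$ with $\chi^2=CsQ$. By Assumption \ref{as_g}, $sQ\le Np\,n^{-\tau}$.

It remains to bound the threshold in that lemma. The argument for \eqref{eq_row} gives $\|\E VV^\top\|\lesssim\Omega$, and \eqref{eq_scalar} gives $\|\E V^\top V\|\lesssim pT$. Since
\[
\E SS^\top=n\tr(\Sigma_s)\,\E VV^\top,\qquad \E S^\top S=n\,\Sigma_s\otimes\E V^\top V,
\]
we have $\sigma(S)^2\lesssim ns\Omega+Np$. Every fixed power of $\ell$ is $O(c)$ and $O(n^\tau)$. Hence, by \eqref{eq_v},
\[
v(S)^2\ell^4\lesssim N(\omega c+p)\le ns\Omega+Np,\qquad
(R^2+\chi^2)\ell^4\lesssim s\ell^9(\Omega+Q)\lesssim ns\Omega+Np .
\]
The threshold is therefore at most $C(ns\Omega+Np)^{1/2}$. Finally, $ns\Omega\le N^2p$ and $e^{\ell}\ge N$, so $R^2e^{-2\ell}\lesssim p$. Together with $\chi^2\lesssim Np$, this proves \eqref{eq_goal}.
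\end{proof}

\subsection{Proof of Proposition \ref{prop_noise}}

\begin{proof}
If $g=1$, then $w=J=1$ and white noise will do. Let $g\ge2$. Since $\theta<1$, we have $wJ\le g$, so we may define
\[
a_+=\Big(\frac{g-wJ}{g-1}\Big)^{1/2}\le a_-=\Big(\frac{g-w/J}{g-1}\Big)^{1/2}.
\]
Consider the causal filters
\[
A_1(z)=\frac{\{w(1-\phi^2)\}^{1/2}}{1-\phi z},\qquad
A_0(z)=\frac{(1-\phi)a_+(1+z)+(1+\phi)a_-(1-z)}{2(1-\phi z)}.
\]
Let $P=\bm e\bm e^\top$, let $\mathsf L$ be the lag operator, and let $\eta_k$ be i.i.d.\ $\mathcal N(0,I_g)$. We set
\[
\eps_k=A_1(\mathsf L)P\eta_k+A_0(\mathsf L)(I-P)\eta_k .
\]
The two terms are independent, and (iv) follows from the form of $A_1$.

For $z=e^{2\mathrm ix}$,
\begin{align*}
|1-\phi z|^2&=(1-\phi)^2\cos^2x+(1+\phi)^2\sin^2x,\\
|1-\phi z|^2|A_0(z)|^2&=(1-\phi)^2a_+^2\cos^2x+(1+\phi)^2a_-^2\sin^2x .
\end{align*}
Because $J(1-\phi)^2=(1+\phi)^2/J=1-\phi^2$, these identities imply
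\[
|A_1(z)|^2+(g-1)|A_0(z)|^2=g\qquad\text{for }|z|=1 .
\]
The diagonal entries of $P$ equal $1/g$. Hence each coordinate of $\eps_k$ has the spectral density of standard white noise, which proves (i). Integrating over the circle gives
\[
\Cov(\eps_k)=wP+\frac{g-w}{g-1}(I-P),
\]
which proves (ii).

For $j\ge1$, the coefficients of $z^j$ in $A_1$ and $A_0$ are
\[
A_{1,j}=\{w(1-\phi^2)\}^{1/2}\phi^j,\qquad A_{0,j}=\tfrac12(1-\phi^2)(a_+-a_-)\phi^{j-1}.
\]
We have $1-\phi^2\le4/J$, $\phi\le e^{-1/J}$ and $(a_--a_+)^2\le a_-^2-a_+^2\le wJ/(g-1)$. Also $w/g\le J^{1-2\gamma}$. Each row of the coefficient matrix of $\eta_{k-j}$ therefore has squared norm
\[
\frac1gA_{1,j}^2+\frac{g-1}gA_{0,j}^2\le\frac{8w}{gJ}\,e^{-2(j-1)/J}\le8J^{-2\gamma}e^{-2(j-1)/J}.
\]
A standard normal variable has $L^q$ norm at most $\sqrt q\le K$. Using $x^\gamma e^{-x}\le(\gamma/e)^\gamma$ with $x=j/J$, we obtain
\[
\delta(j,q)\le4\sqrt q\,J^{-\gamma}e^{1-j/J}\le4\sqrt q\,\gamma^\gamma j^{-\gamma}\le Kj^{-\gamma}.
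\]
This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm_lower}}

\begin{proof}
Let $m$ attain the maximum in the definition of $\Psi(r,\kappa)$, and put
\[
u=\min\Big\{\max\{T^{-2d},\psi_1(m),\psi_2(m)\},\ \frac{\kappa^2}{psm}\Big\}.
\]
Then $\Psi(r,\kappa)/3\le u\le1$, so it suffices to prove a lower bound of order $u$. Every $\bb$ constructed below has rank at most $m$ and satisfies $\|\bb\|_{L^2}^2\le psu$. Its nuclear norm is therefore at most $(mpsu)^{1/2}\le\kappa$.

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$ and $\max_{0\le a\le d}\|\varphi^{(a)}\|_\infty\le1$. For an integer $1\le H\le T$, let $\varphi_h(t)=\varphi(Ht-h+1)$ for $1\le h\le H$. These functions have disjoint supports. Any linear combination with coefficients at most $H^{-d}$ in absolute value satisfies the smoothness condition of Assumption \ref{as_b}. Counting the grid points in a support gives
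\begin{equation}\label{eq_bump}
\sum_{k\in\mathbb Z}\varphi_h(k/T)^2\le\frac{2T}H,\qquad
\sum_{k\in\mathbb Z}\{\varphi_h(k/T)-\varphi_h((k-1)/T)\}^2\le\frac{3H}T .
\end{equation}
In the first two cases below, all error entries are i.i.d.\ $\mathcal N(0,1)$.

\medskip\noindent\underline{Case $u\le T^{-2d}$.} Take $H=T$. Compare $\bb=0$ with the rank one function whose entries all equal $\sqrt u\sum_h\varphi_h$. Both vanish on the grid, so the data have the same law. Their squared distance is $psu\int\varphi^2$, which gives the bound.

\medskip\noindent\underline{Case $T^{-2d}<u\le\psi_1(m)$.} Take $H=\lfloor N^{1/(2d+1)}\rfloor$. Since $T^{-2d}<N^{-\alpha}$, we have $H\le T$. Choose $m'=\min\{m,sH\}$ distinct pairs $(j,h)$, and put $A^2=usH/m'$. If $m'=m$, then $A^2\le H/N$. Otherwise $A^2=u\le N^{-\alpha}$. In both cases,
\[
A^2\le\min\{H^{-2d},2H/N\}.
\]
For each chosen pair and each $l\le p$, take the function whose only nonzero entry is $\beta_{jl}=A\varphi_h$. These functions are orthogonal, and any sum of them has rank at most $m'$. Their squared norms add up to $psu\int\varphi^2$. By \eqref{eq_bump}, the divergence between neighboring hypotheses is at most $nKA^2T/H\le2K$. Lemma \ref{lem_assouad} gives the bound.

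\medskip\noindent\underline{Case $T^{-2d}<u\le\psi_2(m)$.} Put
\[
g=\lfloor p/m\rfloor,\qquad w=\min\{\omega,g\},\qquad H=\lfloor u^{-1/(2d)}\rfloor,\qquad J=\min\{(g/w)^\theta,T/H\}.
\]
Then $1\le H\le T$, $J\ge1$, $mg\ge p/2$ and $w/g\ge\rho_m$. Form $m$ disjoint groups of $g$ coordinates. On these groups use independent copies of the process in Proposition \ref{prop_noise}, and on the remaining coordinates use independent standard Gaussian white noise. This law lies in $\mathcal E(\omega)$ and has the marginals stated in the theorem.

For each group, each $j\le s$ and each $h\le H$, take the function with $\beta_{jl}=\sqrt u\,\varphi_h$ for all $l$ in the group and all other entries zero. These functions are orthogonal, and their squared norms add up to $mgsu\int\varphi^2\asymp psu$. Any sum of them has rank at most $m$, since its columns lie in the span of the group indicators.

Changing one coefficient shifts the autoregression $z_k$ of one group, for subject $i$, by
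\[
f_k=x_{ij}\sqrt{gu}\,\varphi_h(k/T).
\]
The remaining components of the data are independent of this autoregression and do not change. Note that $f_k=0$ for $k\notin\{1,\ldots,T\}$. Given the covariates, the divergence for subject $i$ is
\begin{align*}
\frac{f_1^2}{2w}+\sum_{k=2}^T\frac{(f_k-\phi f_{k-1})^2}{2w(1-\phi^2)}
&\le\frac{(1-\phi)^2\sum_{k\in\mathbb Z}f_k^2+\phi\sum_{k\in\mathbb Z}(f_k-f_{k-1})^2}{2w(1-\phi^2)}\\
&\le\frac1{2w}\Big\{\frac1J\sum_{k\in\mathbb Z}f_k^2+\frac J4\sum_{k\in\mathbb Z}(f_k-f_{k-1})^2\Big\}.
\end{align*}
Sum over subjects and average over the covariates. By \eqref{eq_bump} and $JH\le T$, the total divergence is at most
\[
\frac{nKgu}{2w}\Big(\frac{2T}{JH}+\frac{3JH}{4T}\Big)\le2K\,\frac{Ngu}{wJH}.
\]
If $J=T/H$, then $wJH/(Ng)\ge\rho_m/n\ge u$. If $J=(g/w)^\theta$, then $u^{1+1/(2d)}\le\rho_m^{1-\theta}/N$ and $H\ge u^{-1/(2d)}/2$ give
\[
\frac{wJH}{Ng}\ge\frac{\rho_m^{1-\theta}H}N\ge\frac u2 .
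\]
In either case the divergence is at most $4K$, and Lemma \ref{lem_assouad} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}\label{sec_pfupper}

\begin{proof}
Write $\psi=\psi(m)$ and $\rho=\rho_m$. Since $T^{-2d}\le\psi\le3T^{-\alpha}$, for $n\ge n_0$ the stated $c$ exists and satisfies
\[
c\asymp\psi^{-1/(2d)},\qquad c\ge T^{1/(2d+2)}.
\]
Also $\psi\ge1/(sN)$, and $\lambda_m\ge N^{-1/2}$ when $C_1\ge1$.

\medskip\noindent\underline{A deterministic bound.} We work on the event $\mathcal A$. Let $\M_c$ be the coefficient matrix of $\Pi_c\bb$. It represents the restriction of the operator associated with $\bb$ to a subspace, so $\sigma_a(\M_c)\le\sigma_a(\bb)$. Put
\[
\mathsf U=\frac1N\sum_{i,k}(\bb-\Pi_c\bb)(t_k)\,\bm x_i\bm X_{ik}^\top .
\]
By the Cauchy--Schwarz inequality, \eqref{eq_basis} and \eqref{eq_A}, $\|\mathsf U\|_F^2\lesssim psc^{-2d}$. The optimality condition for \eqref{eq_est} is
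\begin{equation}\label{eq_kkt}
(\widehat\M-\M_c)\Gamma=\W+\mathsf U-\lambda\mathsf G,\qquad \mathsf G\in\partial\|\widehat\M\|_* .
\end{equation}

Let $\M_0$ be a best approximation of $\M_c$ of rank at most $m$, and let $\Delta=\widehat\M-\M_0$. Let $\W_\lambda$ be $\W$ with its singular values clipped at $\lambda$. Mirsky's inequality gives
\[
\|\M_0+\Delta\|_*\ge\sum_a|\sigma_a(\M_0)-\sigma_a(\Delta)|\ge\|\M_0\|_*+\|\Delta\|_*-2\sum_{a\le m}\sigma_a(\Delta).
\]
Since $\langle\mathsf G,\Delta\rangle\ge\|\widehat\M\|_*-\|\M_0\|_*$ and $\|\W_\lambda\|\le\lambda$, it follows that
\[
\langle\W_\lambda-\lambda\mathsf G,\Delta\rangle\le2\lambda\sqrt m\,\|\Delta\|_F .
\]
Take the inner product of \eqref{eq_kkt} with $\Delta$ and use \eqref{eq_A}. We obtain
\[
\|\Delta\|_F\lesssim\lambda\sqrt m+\|\W-\W_\lambda\|_F+\|\mathsf U\|_F+\|\M_c-\M_0\|_F .
\]
Adding the approximation errors and taking expectations gives
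\begin{equation}\label{eq_det}
\E\big[\|\widehat\bb_{c,\lambda}-\bb\|_{L^2}^2\bm1_{\mathcal A}\big]\lesssim psc^{-2d}+m\lambda^2+\D(\W,\lambda)^2+\sum_{a>m}\sigma_a^2(\bb).
\end{equation}
The first two terms are $O(ps\psi)$ by the choice of $c$ and $\lambda$.

\medskip\noindent\underline{The noise term.} If $\psi\ge N^{-\alpha}$, then $c/N\le\psi$. The first claim of Lemma \ref{lem_W} gives $\D(\W,\lambda)^2\lesssim ps\psi$.

Now suppose $\psi<N^{-\alpha}$. Then $\psi\ge m/(sN)$. Moreover $\rho<1$, so that $\rho=m\omega/p$. Indeed,
\[
N^{-\alpha}=(1/n)^\alpha(T^{-2d})^{1-\alpha}\le\max\{1/n,T^{-2d}\},
\]
so $\rho=1$ would imply $\psi\ge N^{-\alpha}$. We claim that some $J\in[1,\infty]$ satisfies
\begin{equation}\label{eq_J}
\frac{\rho\min\{Jc,T\}+cJ^{2-2\gamma}}N\le2\psi .
\end{equation}
If $\psi\ge\rho/n$, take $J=\infty$. Otherwise $\psi\ge(\rho^{1-\theta}/N)^\alpha$, so $\rho^{1-\theta}c/N\le\psi$. In that case take $J=\rho^{-\theta}$, for which
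\[
\rho J=J^{2-2\gamma}=\rho^{1-\theta}.
\]
This proves \eqref{eq_J}. For this $J$,
\[
\frac{p+\omega s\min\{Jc,T\}}N=\frac{ps}m\Big(\frac m{sN}+\frac{\rho\min\{Jc,T\}}N\Big)\le\frac{3ps\psi}m .
\]
Thus $\lambda$ exceeds the threshold in Lemma \ref{lem_W} when $C_1$ is large. That lemma and \eqref{eq_J} give $\D(\W,\lambda)^2\lesssim ps\psi$.

\medskip\noindent\underline{The event $\mathcal A^c$.} Compare the objective in \eqref{eq_est} with its value at zero. For every $\lambda\ge N^{-1/2}$, this gives
\begin{equation}\label{eq_crude}
\|\widehat\bb_{c,\lambda}\|_{L^2}\le\|\widehat\M\|_*\le\sum_{i,k}\|\bm y_{ik}\|^2 .
\end{equation}
Since $q\ge4$, the conditional second moment of the right side, given the covariates, is at most $C(Np+Tps\sum_i\|\bm x_i\|^2)^2$. By the Cauchy--Schwarz inequality and \eqref{eq_A}, the event $\mathcal A^c$ contributes at most $n^Ce^{-n/C}\lesssim p/N\le ps\psi$ to $\E\|\widehat\bb_{c,\lambda}-\bb\|_{L^2}^2$. Together with \eqref{eq_det}, this proves \eqref{eq_oracle}.
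\end{proof}

For serially independent errors, $\eps_k=\bar\eps_k^1$. Then $\W=S/N$ in Lemma \ref{lem_W}, and the term $pscJ^{2-2\gamma}$ is absent. Taking $J=1$ above gives the upper bound with $\theta=0$. Taking $J=1$ in the last case of the proof of Theorem \ref{thm_lower} gives serially independent errors and the matching lower bound. This justifies the first statement of Remark \ref{rem_rate}.

\subsection{Proof of Corollary \ref{cor_main}}

\begin{proof}
(i) The lower bound is Theorem \ref{thm_lower}. If $\kappa^2<ps\psi(1)$, the zero estimator has risk at most $\kappa^2/(ps)\le\Psi(r,\kappa)$.

Otherwise, let $m$ be the largest integer in $[1,r]$ with $\psi(m)\le\kappa^2/(psm)$. Then $\psi(m)\le\Psi(r,\kappa)$. If $m=r$, the sum in \eqref{eq_oracle} vanishes. If $m<r$, then
\[
\frac1{ps}\sum_{a>m}\sigma_a^2(\bb)\le\frac{\kappa\,\sigma_{m+1}(\bb)}{ps}\le\frac{\kappa^2}{ps(m+1)}\le\Psi(r,\kappa),
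\]
where the last step uses the maximality of $m$. Theorem \ref{thm_upper} now gives the upper bound.

(ii) Fix $m$. For $n\ge n_0$ we have $N^{-1/2}\le\lambda_m\le C_1(3ps)^{1/2}\le p\sqrt N/2$. Hence one of the candidates, say $\widetilde\bb$, is covered by Theorem \ref{thm_upper}. There are $O(\ell^2)$ candidates. All lie in the largest sieve, whose dimension is of order $T$.

Let $\W'$ and $\mathcal A'$ be defined from the validation sample and this largest sieve. Write $\|\bm f\|_N^2=N^{-1}\sum_{i,k}\|\bm f(t_k)\bm x_i'\|^2$, where $\bm x_i'$ are the validation covariates. On $\mathcal A'$, the norms $\|\cdot\|_N$ and $\|\cdot\|_{L^2}$ are equivalent on the largest sieve. Projecting $\bb$ on that sieve and using \eqref{eq_basis}, we also have
\[
\|\widetilde\bb-\bb\|_N\lesssim\|\widetilde\bb-\bb\|_{L^2}+\sqrt{ps}\,T^{-d}.
\]
Let $\Xi$ be the maximum of $|\langle\W',A\rangle|/\|A\|_F$ over the coefficient matrices $A$ of the differences between a candidate and $\widetilde\bb$, with $0/0=0$. Put $\bm f=\widehat\bb_{\rm val}-\widetilde\bb$. Comparing the two residual sums of squares gives
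\[
\|\bm f\|_N^2\le2\|\widetilde\bb-\bb\|_N\|\bm f\|_N+2\Xi\|\bm f\|_{L^2}.
\]
Hence, on $\mathcal A'$,
\[
\|\widehat\bb_{\rm val}-\bb\|_{L^2}^2\lesssim\|\widetilde\bb-\bb\|_{L^2}^2+psT^{-2d}+\Xi^2 .
\]
Condition on the first sample, bound the maximum by a sum, and apply \eqref{eq_v} with $J=\infty$. This yields
\[
\E\,\Xi^2\lesssim\frac{\omega\ell^{2+2/(\gamma-1)}+p}N\lesssim ps\psi(1),
\]
because $\psi_1(1)=1/(sN)$ and $\psi_2(1)\ge(\omega/p)T^{1/(2d+1)}/N$.

Finally, \eqref{eq_crude} holds for all candidates, and $\mathcal A'$ is independent of the first sample. The complement of $\mathcal A'$ therefore contributes at most $n^Ce^{-n/C}$. This proves \eqref{eq_oracle} for $\widehat\bb_{\rm val}$. The last assertion follows by choosing $m$ as in (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm_rule}}

We combine Proposition \ref{prop_noise} with a lower bound on the shrinkage bias. Bias bounds of this type appear in \cite[Section 5]{KLT} and \cite{Bellec}.

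\begin{proof}
Use the errors of Proposition \ref{prop_noise} with $g=p$, $w=1$ and $J=\min\{p^\theta,T/c\}$. We give one $\bb$ for each of the terms $c^{-2d}$ and $\rho Jc/N$. The one belonging to the larger term proves the first inequality of the theorem. The second follows by minimizing over $c>0$.

For the first term, let every entry of $\bb$ equal $t^d/d!$. This function has rank one. By scaling on each interval, the squared $L^2$ distance from $t^d$ to the sieve is of order $c^{-2d}$. Hence $\MISE\gtrsim c^{-2d}$ for every $\lambda$.

For the second term, let $r_0$ be the largest power of two not exceeding $r$. Take a Hadamard matrix of order $r_0$, replace each entry by a constant block of size $\lfloor p/r_0\rfloor\times\lfloor s/r_0\rfloor$, and pad with zeros to size $p\times s$. Let $\bb(t)$ equal this matrix for all $t$. Then $\bb\in\mathcal B(r,\infty)$. It has $r_0$ equal nonzero singular values, with squares at least $ps/(4r_0)$. It lies in the sieve, so $\mathsf U=0$ in \eqref{eq_kkt}.

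Suppose that $\mathcal A$ holds and $\lambda\ge2\|\W\|$. If $\operatorname{rank}(\widehat\M)<r_0/2$, then $\|\widehat\M-\M_c\|_F^2\ge ps/8$. Otherwise, $\mathsf G$ has at least $r_0/2$ singular values equal to one. By Weyl's inequality, $\lambda\mathsf G-\W$ then has at least $r_0/2$ singular values of size at least $\lambda-\|\W\|\ge\|\W\|$. By \eqref{eq_kkt} and \eqref{eq_A}, in both cases
\begin{equation}\label{eq_shrink}
\|\widehat\bb_{c,\lambda}-\bb\|_{L^2}^2\gtrsim\min\{ps,\ r\|\W\|^2\}.
\end{equation}

It remains to bound $\|\W\|\ge\|\W^\top\bm e\|$ from below. The basis contains $c/d$ functions of the form $(c/d)^{1/2}\bm1_I$, where the interval $I$ contains $n_I\asymp T/c$ grid points. Since $1-\phi\asymp1/J$, each of these functions $b_h$ satisfies
\[
\E\Big(\sum_kb_h(t_k)z_k\Big)^2=\frac cd\sum_{k,k'=1}^{n_I}\phi^{|k-k'|}\gtrsim c\,n_I\min\{J,n_I\}\gtrsim TJ .
\]
Given the covariates, $\W^\top\bm e$ is a centered Gaussian vector. On $\mathcal A$, its mean squared norm is at least a constant times
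\[
\frac{n\tr(\widehat\Sigma)\,cTJ}{N^2}\asymp\frac{scJ}N .
\]
Every centered Gaussian vector $\bm\xi$ satisfies $\E\|\bm\xi\|^4\le3(\E\|\bm\xi\|^2)^2$. By the Paley--Zygmund inequality, $\|\W\|^2\gtrsim scJ/N$ with conditional probability at least $1/12$ on $\mathcal A$.

For $n\ge n_0$, this event, the event $\mathcal A$ and the event $\lambda\ge2\|\W\|$ hold together with probability at least $1/13-1/20>0$. Since $\rho Jc/N\le1$, \eqref{eq_shrink} gives $\MISE(\widehat\bb_{c,\lambda})\gtrsim\rho Jc/N$.
\end{proof}

\end{document}
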